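# PATH BOUNDS FOR EIGENVALUES OF MARKOV CHAINS FROM ONE SUM OF SQUARES

Claude

*Autonomous unpublished manuscript*

The Diaconis–Stroock bound $\beta_1\le 1-1/\kappa$ for finite, irreducible, reversible Markov chains is proved at full strength by expanding one sum of squares. The proof invokes neither the minimax principle nor the Cauchy–Schwarz inequality, and it shows when the bound is exact. The saving is in prerequisites only, since the underlying mechanism is the usual one. A second argument uses no squares at all. It needs an extra hypothesis on the eigenfunction, which holds for chains on trees and for simple random walk on distance transitive graphs.

*AMS subject classification.* 60J10.
*Key words and phrases.* Markov chains, eigenvalues, canonical paths.

## 1. Introduction.

### A. *Basic notation.*

Throughout, $P$ is an irreducible transition matrix on a finite set $X$ with at least two points, and $\pi$ is its stationary distribution. The chain is reversible, meaning that

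$$Q(x,y)=\pi(x)P(x,y)$$

is symmetric. Write $\beta_1<1$ for the second largest eigenvalue of $P$ and $\beta_{\min}$ for the smallest. An *edge* is an ordered pair $e=(x,y)$ with $Q(e)>0$. For a function $\phi$ on $X$ and any two points $x,y$, put

$$d\phi(x,y)=\phi(y)-\phi(x).$$

The main result of Diaconis and Stroock (1991), their Proposition 1, bounds $\beta_1$ in terms of a system of paths. Section 1B proves it from the definitions above and can be read alone. Section 1C obtains two companion bounds from the same calculation, and Section 1D gives the restricted argument without squares.

The known proof is already very short. The one below assumes less, but I have not found a full-strength proof resting on a different and easier idea. By that stricter standard of simplicity this note falls short. Section 1E makes the comparison precise.

### B. *The Poincaré bound.*

For each ordered pair $x\ne y$, fix a path $\gamma_{xy}$ from $x$ to $y$ which repeats no edge. Vertices may be repeated. Set

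$$
|\gamma_{xy}|_Q=\sum_{e\in\gamma_{xy}}\frac1{Q(e)},\qquad
\kappa(e)=\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y)|\gamma_{xy}|_Q,\qquad
\kappa=\max_e\kappa(e).
\tag{1.1}
$$

**PROPOSITION 1** (Diaconis and Stroock). *For a finite, irreducible, reversible chain and any such choice of paths,*

$$\beta_1\le 1-\frac1\kappa .$$

**PROOF.** Take a real $\phi$ with $P\phi=\beta_1\phi$ and $\sum_x\pi(x)\phi(x)^2=1$. Its mean under $\pi$ is zero, because $\pi P=\pi$ and $\beta_1\neq1$. The measures $Q$ and $\pi\times\pi$ have both marginals equal to $\pi$, so multiplying out gives

$$
\sum_eQ(e)\,d\phi(e)^2=2-2\beta_1,\qquad
\sum_{x\ne y}\pi(x)\pi(y)\,d\phi(x,y)^2=2.
\tag{1.2}
$$

For $e\in\gamma_{xy}$, abbreviate $t=|\gamma_{xy}|_Q\,Q(e)$. Along $\gamma_{xy}$, the numbers $1/t$ add up to $1$ and the numbers $d\phi(e)$ add up to $d\phi(x,y)$. Hence

$$
\begin{aligned}
0&\le\sum_{x\ne y}\pi(x)\pi(y)\sum_{e\in\gamma_{xy}}\frac{\bigl(t\,d\phi(e)-d\phi(x,y)\bigr)^2}{t}\\
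&=\sum_{x\ne y}\pi(x)\pi(y)\Bigl[\Bigl(\sum_{e\in\gamma_{xy}}t\,d\phi(e)^2\Bigr)-d\phi(x,y)^2\Bigr]\\
&=\sum_e\kappa(e)Q(e)\,d\phi(e)^2-2\;\le\;2\kappa(1-\beta_1)-2.\qquad\square
\end{aligned}
\tag{1.3}
$$

Call $j(e)=Q(e)\,d\phi(e)$ the *current* of $\phi$ through $e$. The calculation identifies the cases of equality in terms of this current.

**COROLLARY 1.** *In the setting of Proposition 1, let $\phi$ be any real eigenfunction for $\beta_1$. Then $\beta_1=1-1/\kappa$ if and only if both of the following hold:*

(a) *the current $j$ is constant along each path $\gamma_{xy}$;*

(b) *$\kappa(e)=\kappa$ whenever $j(e)\ne0$.*

**PROOF.** Neither condition is affected by normalizing $\phi$. The last inequality in (1.3) is an equality exactly when (b) holds. The first is an equality exactly when $j(e)=d\phi(x,y)/|\gamma_{xy}|_Q$ for all $x\neq y$ and $e\in\gamma_{xy}$. This is equivalent to (a), since $d\phi(x,y)=\sum_{e\in\gamma_{xy}}j(e)/Q(e)$. $\square$

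**REMARK 1.1.** The symmetry of $Q$ served only to make the eigenvalues real. With squared moduli in place of squares, the same lines give $\operatorname{Re}\beta\le1-1/\kappa$ for every eigenvalue $\beta\ne1$ of a finite irreducible chain. Dyer, Goldberg, Jerrum and Martin (2006) already point out that path comparisons do not need reversibility. See also Chatterjee (2023).

### C. *Other lengths and the smallest eigenvalue.*

The numbers $t$ need only be positive, with reciprocals adding up to $1$ along each path. Given positive edge lengths $w(e)$, let $|\gamma|_w=\sum_{e\in\gamma}w(e)$ and use $t=|\gamma_{xy}|_w/w(e)$ in (1.3). This proves Proposition 1 with $\kappa$ replaced by

$$
\max_e\frac1{Q(e)w(e)}\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y)|\gamma_{xy}|_w .
$$

The choice $w\equiv1$ is the bound of Sinclair (1992), which is Proposition 1′ of Diaconis and Stroock. General lengths were studied by Kahale (1996).

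Alternating signs handle the other end of the spectrum. Suppose that for each $x$ we have a closed path $\sigma_x$ based at $x$, with an odd number of edges and none repeated. Define $|\sigma_x|_Q$ as in (1.1), and put

$$\iota(e)=\sum_{\sigma_x\ni e}\pi(x)|\sigma_x|_Q,\qquad \iota=\max_e\iota(e).$$

**PROPOSITION 2** (Diaconis and Stroock). *For a finite, irreducible, aperiodic, reversible chain and any such closed paths,*

$$\beta_{\min}\ge-1+\frac2\iota .$$

**PROOF.** Take a real $\phi$ with $P\phi=\beta_{\min}\phi$ and $\sum_x\pi(x)\phi(x)^2=1$. Put $s(x,y)=\phi(x)+\phi(y)$, so that $\sum_eQ(e)s(e)^2=2+2\beta_{\min}$. List the edges of $\sigma_x$ in order as $e_0,\dots,e_{2k}$ and let $t_i=|\sigma_x|_Q\,Q(e_i)$. Then $\sum_i1/t_i=1$ and $\sum_i(-1)^is(e_i)=2\phi(x)$. Therefore

$$
\begin{aligned}
0&\le\sum_x\pi(x)\sum_i\frac{\bigl((-1)^it_i\,s(e_i)-2\phi(x)\bigr)^2}{t_i}\\
&=\sum_e\iota(e)Q(e)s(e)^2-4\;\le\;2\iota(1+\beta_{\min})-4.\qquad\square
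\end{aligned}
$$

### D. *An argument without squares.*

For some chains it is enough to look at the largest current. For $S\subset X$, let $\partial S$ be the set of edges leading from $S$ to its complement. The next statement is a special case of Proposition 1, and its interest lies in the proof.

**PROPOSITION 3.** *In the setting of Proposition 1, let $\phi$ be a real eigenfunction for $\beta_1$, with current $j$, and let $J=\max_ej(e)$. Suppose that $j=J$ on all of $\partial S$ for some nonempty proper subset $S$ of $X$. Then $\beta_1\le1-1/\kappa$.*

**PROOF.** Put $\lambda=1-\beta_1$. Since $\phi$ has mean zero, the eigenvalue equation at $x$ can be written

$$\sum_yQ(x,y)\,d\phi(x,y)=\lambda\sum_y\pi(x)\pi(y)\,d\phi(x,y).$$

Sum over $x\in S$. On each side, the terms with $y\in S$ cancel by antisymmetry. Also $d\phi(x,y)=\sum_{e\in\gamma_{xy}}j(e)/Q(e)\le J|\gamma_{xy}|_Q$, and every path from $S$ to its complement uses an edge of $\partial S$. Thus

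$$
J|\partial S|=\lambda\sum_{x\in S,\;y\notin S}\pi(x)\pi(y)\,d\phi(x,y)
\le\lambda J\sum_{e\in\partial S}\kappa(e)\le\lambda\kappa J|\partial S| .
$$

The chain is irreducible and $\phi$ is not constant, so $J|\partial S|>0$. Hence $\lambda\kappa\ge1$. $\square$

Examples 2.1 and 2.2 verify the hypothesis for two classes of chains. Example 2.3 shows that it can fail.

### E. *Related proofs.*

The closest earlier argument to Section 1B is that of Diaconis and Stroock themselves. It is also the simplest earlier proof known to me. They bound the variance of an arbitrary function by $\kappa$ times its Dirichlet form, using Cauchy–Schwarz on each path. They then pass to $\beta_1$ by the minimax principle for self-adjoint operators. The same scheme underlies the flow bounds of Sinclair (1992) and the comparison theorems of Diaconis and Saloff-Coste (1993). Guruswami (2016) gives a survey, and Guattery, Leighton and Miller (1997) develop an electrical interpretation.

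Section 1B departs from this scheme in two ways. First, it works with a single eigenfunction, which removes the minimax principle and the spectral theory behind it. The formulas for the Dirichlet form and the variance then reduce to the two evaluations (1.2). Second, it replaces Cauchy–Schwarz by the square which proves that inequality. Both devices are standard, and I claim neither as new. The telescoping along paths and the exchange of sums are taken from Diaconis and Stroock.

Section 1D combines two older ideas. Counting the paths which leave a set is the method of Jerrum and Sinclair (1989). Estimating an eigenvalue through a Lipschitz norm appears in Chen (1999) for one-dimensional processes, in Ollivier (2009) under a curvature assumption, and in Liu, Ma and Wu (2016) for trees. The tree case below should be regarded as an instance of that method.

## 2. Examples.

**EXAMPLE 2.1** (Trees). Suppose the graph of the chain is a tree, apart from loops. Take any real eigenfunction for $\beta_1$ and an edge $(u,v)$ of largest current. Let $S$ be the component containing $u$ after this edge is cut. Then $\partial S=\{(u,v)\}$, so Proposition 3 applies. This covers every finite irreducible birth and death chain.

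Consider in particular the walk on a star with $n\ge2$ leaves $v_1,\dots,v_n$ and holding probability $\theta<1$, with geodesic paths. Here $\beta_1=\theta$. One eigenfunction takes the value $1$ at $v_1$, the value $-1$ at $v_2$ and $0$ elsewhere. For $n=2$ both conditions of Corollary 1 hold, so the bound is exact. For $n\ge3$ the path from $v_3$ to $v_1$ violates (a), so the inequality is strict. This agrees with the value $\kappa=(3n-2)/(2n(1-\theta))$ computed by Diaconis and Stroock.

**EXAMPLE 2.2** (Distance transitive graphs). For simple random walk on a finite, connected, distance transitive graph, choose a real eigenfunction for $\beta_1$ and a vertex $o$ where it does not vanish. Average it over the automorphisms fixing $o$. The result is a nonzero eigenfunction which depends only on the distance from $o$.

Since $Q$ is constant on edges, the current through an edge depends only on the distances of its two ends from $o$. An edge of largest current leads from distance $k$ to $k+1$, or from $k+1$ to $k$, for some $k$. In the first case take $S$ to be the ball of radius $k$ about $o$, and in the second take its complement. Proposition 3 then applies. This covers the circle, the cube and the Bernoulli–Laplace model.

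**EXAMPLE 2.3** (A weighted triangle). Let

$$
P=\begin{pmatrix}3/8&1/2&1/8\\ 1/2&0&1/2\\ 1/8&1/2&3/8\end{pmatrix}.
$$

The stationary distribution is uniform and the eigenvalues are $1$, $1/4$ and $-1/2$. The eigenfunctions for $1/4$ are the nonzero multiples of $\phi=(-1,0,1)$, for which

$$j(1,2)=j(2,3)=\tfrac16,\qquad j(1,3)=\tfrac1{12}.$$

For every nonempty proper $S$, the set $\partial S$ consists of two edges with a common initial point or a common final point. The two edges of largest current are not of this form, for $\phi$ or for $-\phi$. Thus Proposition 3 does not cover every chain.

**EXAMPLE 2.4** (A segment). This example suggests why the square in (1.3) is hard to avoid. For an arbitrary real $\phi$, the expansion in (1.3), without the evaluations (1.2), gives

$$
\sum_{x\ne y}\pi(x)\pi(y)\,d\phi(x,y)^2\le\kappa\sum_eQ(e)\,d\phi(e)^2 .
\tag{2.1}
$$

Fix real numbers $a_1,\dots,a_n$, positive numbers $r_1,\dots,r_n$ and a positive probability distribution $\pi$ on $\{0,\dots,n\}$. Define a chain by $Q(i-1,i)=Q(i,i-1)=\delta/r_i$, with $\delta>0$ small and the remaining mass on loops. With geodesic paths, the pairs using a given edge have total weight at most $1/4$. Hence $\kappa\le(4\delta)^{-1}\sum_ir_i$. If $\phi(i)-\phi(i-1)=a_i$, then (2.1) yields

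$$
4\pi(0)\pi(n)\Bigl(\sum_ia_i\Bigr)^2\le\Bigl(\sum_ir_i\Bigr)\Bigl(\sum_i\frac{a_i^2}{r_i}\Bigr).
$$

Letting $\pi(0)$ and $\pi(n)$ tend to $1/2$ gives the Cauchy–Schwarz inequality. So the functional form (2.1) of the path bound contains that inequality as a limiting case. This does not exclude a shorter proof of the eigenvalue statement.
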